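\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}

\title{A sharp comparison of the Poisson and fixed models for LT codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how far the error probability of an LT code under belief
propagation can move when a fixed number $n$ of received symbols is replaced
by a Poisson number with mean $n$. If $P_f$ and $P_p$ are the two error
probabilities, then $cP_p^{\,\theta}\le P_f\le 2P_p$ for every length $k\ge2$,
every $n$ and every degree distribution. Here $c>0$ is an absolute constant and
$\theta=2.8377\ldots$. Long codes with vanishing overhead attain the lower
bound up to a constant factor, at arbitrarily small error probabilities. We
also find the narrowest waterfall that an LT code can have. For fixed
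$\epsilon<1/2$ and large $k$, the least number of additional symbols that takes
$P_f$ from $1/2$ to $\epsilon$ is
$(1.0432\ldots\sqrt{\log(1/\epsilon)}+O(1))\sqrt k$.
\end{abstract}

\section{Introduction}

An LT code \cite{lt} encodes $k$ input symbols into a stream of independent
output symbols. Each of them is the sum of a uniformly random set of input
symbols, whose size is drawn from a degree distribution
$\Omega=(\Omega_1,\ldots,\Omega_k)$. The receiver collects $n$ output symbols
and runs belief propagation. We call this the \emph{fixed model} and write
$P_f(n)$ for the probability that some input symbol is not recovered. Karp,
Luby, and Shokrollahi \cite{kls} gave an algorithm for computing it.

Maneva and Shokrollahi \cite{ms} proposed to let the number of received symbols
be random, with mean $n$. In their \emph{Poisson model} the decoder is a Markov
chain in one variable, and its error probability $P_p(n)$ is easier to compute.
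They regard the change as minor because the number of symbols is concentrated.
But a good code operates within about $\sqrt k$ symbols of its threshold, and
this is exactly the size of the fluctuations that have been added. We ask how
much of the error probability in the Poisson model can be an artifact of the
model. If the algorithm of \cite{ms} returns $P_p(n)$, how small can $P_f(n)$
be?

Only one direction of the comparison is standard: monotonicity gives
$P_f(n)\le2P_p(n)$, as in \cite[Chapter 5]{mu}. The bounds in \cite{ms} use
monotonicity and concentration to place $P_f(n)$ between expressions involving
$P_p$ at other means. Arguments of this kind apply to any decoder, and so they
cannot bound $P_f(n)$ from below in terms of $P_p(n)$. Indeed, a dense random
code under maximum likelihood decoding has $P_f(k+\Delta)\le2^{-\Delta}$, while
$P_p(k+\Delta)$ stays bounded away from zero for $\Delta\le\sqrt k$. Yang, Ng,
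and Yeung \cite{yny} analyze both models for a class of codes that includes LT
codes, and find the error exponents when $k$ is fixed and $n\to\infty$. Maatouk
and Shokrollahi \cite{second} compute the variance of the ripple in the fixed
model. For LDPC codes, finite-length scaling \cite{amru} shows that fixing the
number of erasures changes the variance in the Gaussian approximation for a
given ensemble. We know of no earlier lower bound on $P_f(n)$ in terms of
$P_p(n)$ that is uniform over degree distributions.

We show that under belief propagation there is such a bound. Let
$$\gamma=\max_{y>0}\frac{y^2}{e^y-1}=0.6476\ldots,\qquad
\theta=\frac1{1-\gamma}=2.8377\ldots.$$
For every $k\ge2$, every $n$ and every $\Omega$,
\begin{equation}\label{main}
c\,P_p(n)^{\theta}\ \le\ P_f(n)\ \le\ 2P_p(n),
\end{equation}
where $c>0$ is an absolute constant, which we have not tried to make large.
Apart from the value of $c$ the lower bound is best possible: neither a smaller
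exponent nor a factor that grows as $P_p\to0$ is allowed. So the Poisson model
can nearly take the cube root of the error probability, and it can never do
worse.

The constant $\gamma$ is classical. It is the largest fraction of the Fisher
information about the rate of an exponential variable that survives when we
only observe on which side of a threshold the variable falls \cite{kull}. It
enters here because a bottleneck of the decoder makes one such observation for
each input symbol. A Gaussian statistic whose squared correlation with the
number of symbols is $\gamma$ has its variance divided by $\theta$ when that
number is fixed. The work is to turn this into an inequality for any number of
bottlenecks and every range of error probabilities, with no logarithmic loss.

The same method answers a question about the fixed model alone. However large
its overhead, an LT code of large length $k$ needs
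$1.0432\ldots\sqrt{k\log(1/\epsilon)}-O(\sqrt k)$ further symbols to bring its
error probability from $1/2$ down to a fixed $\epsilon$. This is also attained,
up to $O(\sqrt k)$.

Section \ref{sec:bg} defines the two models and puts them on one probability
space. In Section \ref{sec:as} we construct the extremal codes. Section
\ref{sec:fin} contains the proof of (\ref{main}), a version for partial
recovery, and the result on the waterfall. We end with some open problems.

\section{Background and Definitions}\label{sec:bg}

Throughout, $k\ge2$, logarithms are natural, $H_k=\sum_{i\le k}1/i$, and
$\bar\Phi$ is the standard Gaussian tail. The letters $c$ and $C$ denote
positive absolute constants, which may change from line to line. We assume
$\Omega_1>0$, since otherwise $P_f=P_p=1$.

Put $I(y)=y^2/(e^y-1)$. The derivative of $\log I$ with respect to $\log y$ is
$2-y/(1-e^{-y})$, whose own derivative is negative. So $I$ has a unique,
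nondegenerate maximum $\gamma$, at $y_*=1.5936\ldots$. For $\rho\ge1$ we write
$\theta_\rho=\rho/(\rho-\gamma)$, so that $\theta_1=\theta$.

\subsection{Belief Propagation}

An undecoded input symbol is in the \emph{ripple} if it is the only undecoded
neighbor of some received symbol. The decoder recovers one symbol of the ripple
at each step, and stops when the ripple is empty. It fails exactly when there
is a nonempty set $U$ of input symbols such that no received symbol has exactly
one neighbor in $U$. Define
$$a_j=\sum_{d}\Omega_d\binom j{d-1}\Big/\binom kd,\qquad j=0,\ldots,k-1.$$
This is the probability that an output symbol contains a given undecoded symbol
and no other, when $j$ symbols are decoded. We have
$0<a_0\le\cdots\le a_{k-1}$ and $\sum_ja_j=1$.

\subsection{The two models}

In the Poisson model with mean $m$, the number of output symbols drawn is
Poisson with mean $m$, as in \cite{yny}. Each set of size $d$ is then received
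independently with probability $p_d=1-\exp(-m\Omega_d/\binom kd)$. This is the
model of \cite{ms} with a different parametrization of the $p_d$, and with
these $p_d$ as input their algorithm computes $P_p(m)$. For integers $n\ge1$,
the median of the Poisson distribution with mean $n$ is $n$, so
\begin{equation}\label{easy}
P_f(n)\le2P_p(n).
\end{equation}

An output symbol has exactly one neighbor in a given set of size $u$ with
probability $ua_{k-u}$. Let $p=\min_uua_{k-u}$. Since $\sum_ja_j=1$, we have
$p\le1/H_k\le2/3$. Considering one set $U$, or all of them, gives
\begin{equation}\label{stop}
e^{-np}\le P_p(n)\le2^ke^{-np},\qquad P_f(n)\ge(1-p)^n.
\end{equation}

Now fix an integer $n\ge k$ and a real $m>0$. Let $E_1,\ldots,E_{n+1}$ be
independent exponential variables of mean one, with sum $\Gamma$. Let
$E_{(1)}\le\cdots\le E_{(k)}$ be the first $k$ of them in increasing order, and
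put
$$T=\min\{j<k:\ E_{(j+1)}>ma_j\},$$
with $T=k$ if there is no such $j$. Conditioning on $\Gamma=x$ means taking the
vector $E$ uniform on the simplex of sum $x$. The first half of the next lemma
is the threshold construction from the theory of epidemics \cite{sellke,st},
applied to the chain of \cite{ms}.

\begin{lemma}\label{lem:rep}
The variable $T$ is distributed as the number of symbols recovered in the
Poisson model with mean $m$. Given $\Gamma=m$, it is distributed as the number
recovered in the fixed model with $n$ symbols.
\end{lemma}

\begin{proof}
In the Poisson model, examine a set of input symbols at the moment when it
first has a single undecoded member. No set is examined twice. After $j$ steps,
the sets examined for a given undecoded symbol have total intensity $ma_j$. So
at step $j$ each symbol that has not yet entered the ripple does so
independently with probability $1-e^{-m(a_j-a_{j-1})}$, where $a_{-1}=0$. The
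number that have entered therefore evolves as $\#\{v\le k:E_v\le ma_j\}$, and
the decoder stops when this number equals $j$. This proves the first claim.

Let $K_j=\{x\in\mathbb R_+^j:\ x_{(i+1)}\le a_i\text{ for }i<j\}$ and
$\sigma(x)=x_1+\cdots+x_j+(k-j)a_j$, the last term being zero for $j=k$. On
$K_j$ we have $\sigma\le\sum_ia_i=1$, and
$$\Pr[T=j]=\binom kjm^j\int_{K_j}e^{-m\sigma(x)}\,dx.$$
Multiply by $e^m$ and extract the coefficient of $m^n/n!$. The probability of
recovering exactly $j$ symbols in the fixed model is thus
$$\binom kj\frac{n!}{(n-j)!}\int_{K_j}(1-\sigma(x))^{n-j}\,dx.$$
For a uniform point $D$ of the simplex with $n+1$ coordinates and sum one, the
event that $(D_1,\ldots,D_j)\in dx$ and $D_{j+1},\ldots,D_k>a_j$ has
probability $\frac{n!}{(n-j)!}(1-\sigma(x))_+^{n-j}dx$. Taking $E=mD$ gives the
second claim.
\end{proof}

\section{Asymptotic Analysis: Codes that Separate the Models}\label{sec:as}

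We first show that bottlenecks can be placed wherever we like. Fix $\rho\ge1$,
and for $0\le t<1$ write $y(t)=-\log(1-t)$. Let $X(t)$ be a continuous centered
Gaussian process with independent increments and variance $t/(1-t)=e^{y}-1$.
Let $Z$ be centered and jointly Gaussian with $X$, with variance $1/\rho$ and
$\mathrm{Cov}(X(t),Z)=y(t)/\rho$. The process $X^0(t)=X(t)-y(t)Z$ satisfies
\begin{equation}\label{var}
\mathrm{Var}\,X^0(t)=(1-I(y)/\rho)\,\mathrm{Var}\,X(t).
\end{equation}

\begin{lemma}\label{lem:real}
Fix distinct $t_1,\ldots,t_r\in(0,1)$, reals $g_1,\ldots,g_r,\lambda_0$, and
$\eta>0$. Put
$$\pi(\lambda)=\Pr[X^0(t_i)>g_i+\lambda y(t_i)/\rho\text{ for some }i].$$
For all large $k$ there are a degree distribution and an integer $n_k\ge k$,
with $n_k/k\to\rho$, such that
\begin{align*}
\liminf P_p(n_k)&\ge\Pr[X(t_i)>g_i\text{ for some }i],\\
\liminf P_f(n_k+\lfloor\lambda\sqrt k\rfloor)&\ge\pi(\lambda)
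\quad\text{for every }\lambda,\\
\limsup P_f(n_k+\lfloor\lambda_0\sqrt k\rfloor)&\le\pi(\lambda_0)+\eta.
\end{align*}
\end{lemma}

\begin{proof}
Choose a polynomial $q(t)=\sum_lq_lt^l$ such that $g(t)=q(t)+1/(1-t)$ has
$g(t_i)=g_i$ for all $i$. Almost surely $X^0(t)-g(t)-\lambda_0y(t)/\rho$ tends
to $-\infty$ as $t\to1$, so the set where it is nonnegative is compact. Adding
$K\prod_i(t-t_i)^2$ to $q$ and letting $K\to\infty$ shrinks this set to a
subset of $\{t_1,\ldots,t_r\}$. We may therefore assume that $g(0)>0$ and
\begin{equation}\label{cross}
\Pr[X^0(t)\ge g(t)+\lambda_0y(t)/\rho\text{ for some }t<1]
\le\pi(\lambda_0)+\eta.
\end{equation}

For $0\le l\le k-1$ give degree $l+1$ the weight $kc_l/(l+1)$, where
$$c_l=\frac{\one[l\ge1]}l+\frac{1+q_l}{\sqrt k}.$$
This is a perturbation of Luby's soliton distribution. The weights are positive
for large $k$, and their sum is $k+\sqrt k(H_k+O(1))$. Add weight to degree $k$
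until the sum is the least possible integer $n_k\ge\rho k$, and normalize to
get $\Omega$. With $\phi_l(j)=\binom jl/\binom{k-1}l$ we have
$n_ka_j=\sum_lc_l\phi_l(j)$ for $j\le k-2$. For $j=k-1$ the left side is at
least the right. We use the identities
$$\sum_{l\ge0}\phi_l(j)=\frac k{k-j},\qquad
\sum_{l\ge1}\frac{\phi_l(j)}l=H_{k-1}-H_{k-1-j},$$
the second of which follows from the first by taking differences in $j$. They
give, with the same proviso at $j=k-1$,
$$n_ka_j=e_j+g(j/k)/\sqrt k+O(1/k),\qquad e_j=H_k-H_{k-1-j}.$$

Let $n=n_k+\lfloor\lambda\sqrt k\rfloor$, which is at least $k$ for large $k$.
By Lemma \ref{lem:rep}, the Poisson decoder with mean $n_k$ fails when
$E_{(j+1)}>n_ka_j$ for some $j$. Since $E/\Gamma$ is uniform on the simplex,
the fixed decoder with $n$ symbols fails when $E_{(j+1)}>\Gamma a_j$ for some
$j$. Write $E_{(j+1)}=\sum_{i\le j}\xi_i/(k-i)$ with independent exponentials
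$\xi_i$, whose sum is $E_1+\cdots+E_k$. Then $E_{(j+1)}$ has mean $e_j$, and
its covariance with $\Gamma$ is also $e_j$. By Donsker's theorem, on every
interval $j/k\in[0,1-\tau]$ we have jointly
$$\sqrt k\,(E_{(j+1)}-e_j)\Rightarrow X(j/k),\qquad
Z_k:=\sqrt k\,(\Gamma/n_k-1)\Rightarrow Z+\lambda/\rho.$$
This proves the two lower bounds. It also bounds the limiting probability of a
failure with $j/k\le1-\tau$ by (\ref{cross}) when $\lambda=\lambda_0$.

It remains to treat $u=k-j\le\tau k$. We have $e_j\le1+\log(k/u)$. So if $\tau$
is small, $k$ is large and $|Z_k|\le\tau^{-1/4}$, then
$\Gamma a_j\ge e_j+\sqrt k/(2u)$ for all these $j$. The sequence
$E_{(j+1)}-e_j$ is a martingale with variance at most $2/u$. By Kolmogorov's
inequality, it exceeds $\sqrt k/(2u)$ somewhere in $2^{i-1}<u\le2^i$ with
probability $O(2^i/k)$. These probabilities sum to $O(\tau)$. Since $Z_k$ is
tight, letting $\tau\to0$ finishes the proof.
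\end{proof}

A single bottleneck at $y_*$ already exhibits the exponent $\theta_\rho$. To
reach the right order of magnitude we use a cluster of them.

\begin{theorem}\label{thm:sharp}
For every $\rho\ge1$ and $0<\epsilon\le1/2$ there are LT codes and integers
$n\ge k$, with $n/k\to\rho$ as $k\to\infty$, such that for all large $k$
$$P_p(n)\ge c\,\epsilon\qquad\text{and}\qquad
P_f(n)\le C\epsilon^{\theta_\rho}.$$
\end{theorem}

\begin{proof}
Write $\epsilon=e^{-z^2/2}$, so that $z\ge1$, and let $r=\lceil z\rceil$.
Define $t_i$ and $y_i=y(t_i)$ by $e^{y_i}-1=(e^{y_*}-1)e^{i/z^2}$. Apply Lemma
\ref{lem:real} with $g_i=z\sqrt{e^{y_i}-1}$, $\lambda_0=0$ and
$\eta=\epsilon^{\theta_\rho}$.

Each event $A_i=\{X(t_i)>g_i\}$ has probability $\bar\Phi(z)$. The correlation
of $X(t_i)$ and $X(t_j)$ is $\varrho=e^{-|i-j|/(2z^2)}$. Adding the two
standardized variables, and using that $\bar\Phi(x)e^{x^2/2}$ decreases for
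$x\ge0$, we get
$$\Pr[A_i\cap A_j]\le\bar\Phi\bigl(z\sqrt{2/(1+\varrho)}\bigr)
\le\bar\Phi(z)\exp\Bigl(-\frac{z^2}2\tanh\frac{|i-j|}{4z^2}\Bigr)
\le\bar\Phi(z)e^{-|i-j|/16}.$$
The second moment method gives
$\Pr[\bigcup_iA_i]\ge cr\bar\Phi(z)\ge c\epsilon$.

On the other hand $|y_i-y_*|\le2/z$, so $I(y_i)\ge\gamma-C/z^2$. By (\ref{var}),
the variance of $X^0(t_i)$ is at most $\min\{1,1/\theta_\rho+C/z^2\}$ times
that of $X(t_i)$. Hence
$\pi(0)\le r\cdot(C/z)e^{-\theta_\rho z^2/2}\le C\epsilon^{\theta_\rho}$.
\end{proof}

At the other extreme the two models can agree. For $\Omega_1=1$ and
$n=\lfloor k(\log k+x)\rfloor$, both error probabilities tend to the coupon
collector's limit $1-\exp(-e^{-x})$.

\section{Finite-length Analysis: A Bound for All LT Codes}\label{sec:fin}

In the notation of Lemma \ref{lem:rep}, let $R(y)=\#\{v\le k:E_v>y\}$ and
$$M(y)=yR(y)-\frac{y(k-R(y))}{e^y-1}=\frac{y\,(R(y)-ke^{-y})}{1-e^{-y}},
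\qquad M^*=\sup_{y>0}M(y).$$
Since $\mathbb E[\Gamma\mid R(y)]=n+1+M(y)$, the variable $M^*$ measures the
largest excess in $\Gamma$ that a single threshold can detect. It does not
depend on the degree distribution. We will show that failures with small $M^*$
survive the conditioning on $\Gamma$, and that $M^*$ is rarely large.

We allow partial recovery, as for a Raptor code with an ideal precode. For
$1\le h\le k$, let $P_f^h$ and $P_p^h$ be the probabilities that fewer than $h$
symbols are recovered, and let $F=\{T<h\}$.

\subsection{Conditioning on the number of symbols}

We need two published facts. Efron \cite{efron} proved that for independent
variables with log-concave densities, the conditional expectation of a
coordinatewise nonincreasing function, given their sum, is nonincreasing in the
sum. Second, a real variable with a log-concave density and variance $\sigma^2$
is below its mean with probability at least $1/e$, and its density at the mean
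is at least $1/(8\sigma)$ \cite[Lemmas 5.4 and 5.5]{lv}. Recall also that sums
of independent variables with log-concave densities have log-concave densities.

Put $\omega(x)=-\log(1-x)-x=x^2/2+x^3/3+\cdots$ and $V=n-\gamma k$. Note that
$V\ge n/\theta\ge k/\theta$.

\begin{lemma}\label{lem:cond}
Let $n\ge k$, $0<m\le n$ and $\Delta=n-m$. If $\mu\ge0$ and $\mu+\Delta<V$, then
$$P_p^h(m)-\Pr[M^*>\mu]\ \le\
7\exp\Bigl(V\omega\Bigl(\frac{\mu+\Delta}V\Bigr)
-n\omega\Bigl(\frac\Delta n\Bigr)\Bigr)P_f^h(n).$$
\end{lemma}

\begin{proof}
Fix $j<h$, and put $u=k-j$, $y=ma_j$ and $B=\{R(y)=u\}$. The event $\{T=j\}$ is
contained in $B$, and on $B$ the variable $M(y)$ equals
$\mu_j=uy-jy/(e^y-1)$. It is therefore enough to bound the sum of $\Pr[T=j]$
over those $j<h$ with $\mu_j\le\mu$. For such $j$ we have $uy<m$. If $j\ge1$
this is because $ua_j\le1-a_0$, and if $j=0$ it is because $uy=\mu_0<V-\Delta$.

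Condition on $B$ and on which $j$ of the first $k$ variables are at most $y$.
The $E_v$ are then independent with log-concave densities, and $\{T=j\}$ is a
decreasing event. By Efron's theorem,
$$\psi(x)=\Pr[T=j\mid B,\ \Gamma=x]$$
is nonincreasing for $x>uy$. Let $f_B$ be the density of $\Gamma$ given $B$,
and let $f$ be its unconditional density.

Suppose first that $\mathbb E[\Gamma\mid B]\le m$. Then
$\Pr[\Gamma\le m\mid B]\ge1/e$, and the monotonicity of $\psi$ gives
\begin{equation}\label{casea}
\Pr[T=j]\le e\Pr[T=j,\ \Gamma\le m].
\end{equation}

Suppose next that $\mathbb E[\Gamma\mid B]>m$. Monotonicity and Bayes' rule give
\begin{equation}\label{caseb}
\Pr[T=j,\ \Gamma>m]\le\Pr[B]\,\psi(m)
=\frac{f(m)}{f_B(m)}\Pr[T=j\mid\Gamma=m].
\end{equation}
We bound $f_B(m)$ by tilting. With $\varphi(s)=usy-j\log(1-e^{-sy})$,
$$\mathbb E[e^{-(s-1)\Gamma}\mid B]=s^{-n-1}e^{\varphi(1)-\varphi(s)}.$$
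Under the tilted law the $E_v$ are exponentials of rate $s$, some of them
truncated or shifted, and each has variance at most $1/s^2$. The mean of
$\Gamma$ tends to $uy<m$ as $s\to\infty$, so it equals $m$ for some $s>1$. For
this $s$ the tilted density at $m$ is at least $s/(8\sqrt{n+1})$, and hence
\begin{equation}\label{tilt}
f_B(m)\ge\frac1{8\sqrt{n+1}}
\exp\bigl((s-1)m-n\log s+\varphi(1)-\varphi(s)\bigr).
\end{equation}

This is where $\gamma$ enters. We have $\varphi'(1)=\mu_j$ and
$\varphi''(s)=j\kappa(sy)/s^2$, where $\kappa(x)=(x/2)^2/\sinh^2(x/2)$ is
decreasing. Let $j\ge1$ and $x_j=\log(k/u)$. If $sy\le x_j$, then
$\varphi'(s)\le0$. If $sy\ge x_j$, then
$$s^2\varphi''(s)\le j\kappa(x_j)=kI(x_j)\le\gamma k.$$
Integrating from $\max\{1,x_j/y\}$ shows that
$\varphi'(s)\le\mu+\gamma k(1-1/s)$ for all $s\ge1$. This also holds for $j=0$,
where $\varphi$ is linear. The exponent in (\ref{tilt}) is therefore at least
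$$V(s-1-\log s)-(\mu+\Delta)(s-1)\ \ge\ -V\omega((\mu+\Delta)/V),$$
the minimum being at $s=V/(V-\mu-\Delta)$. By Stirling's formula,
$f(m)=m^ne^{-m}/n!\le(2\pi n)^{-1/2}e^{-n\omega(\Delta/n)}$. As $n\ge2$, the
ratio $f(m)/f_B(m)$ is at most $4$ times the exponential in the statement.

Finally, $F$ is an increasing event, so by scaling $\Pr[F\mid\Gamma=x]$ is
nondecreasing in $x$. Its value at $x=m$ is $P_f^h(n)$. With the Chernoff bound
this gives
$$\Pr[F,\ \Gamma\le m]\le P_f^h(n)\Pr[\Gamma\le m]
\le P_f^h(n)e^{-n\omega(\Delta/n)}.$$
Summing (\ref{casea}) and (\ref{caseb}) over $j$ proves the lemma, with the
constant $e+4<7$.
\end{proof}

\subsection{A maximal inequality}

The variance of $M(y)$ is $kI(y)\le\gamma k$. We need a tail bound for the
supremum with only a constant in front of the exponential, as in the inequality
of Dvoretzky, Kiefer, and Wolfowitz \cite{dkw}. We also need an explicit second
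term in the exponent. The proof uses the familiar device of covering a curved
boundary by a geometric family of martingales; see \cite{hrms}.

\begin{lemma}\label{lem:max}
There are absolute constants $\delta_0>0$ and $C_0\ge1$ such that for
$0<\mu\le\delta_0k$,
$$\Pr[M^*>\mu]\le C_0e^{-L},\qquad\text{where }
L=\frac{\mu^2}{2(\gamma k+2\mu/3)}.$$
\end{lemma}

\begin{proof}
We may assume $L\ge4$. Let $Y=\sqrt{k/\mu}$, which is large if $\delta_0$ is
small. For $y>Y$ we have $M(y)\le yR(y)\le\sum_{v\le k}E_v\one[E_v>Y]$. By the
Chernoff bound with parameter $1/2$, this sum exceeds $\mu$ with probability at
most
$$\exp(-\mu/2+2ke^{-Y/2})=\exp(-\mu/2+2\mu Y^2e^{-Y/2})\le e^{-\mu/4}\le e^{-L}.$$

For $y\le Y$ we use the processes
$$W_\xi(y)=\prod_{v\le k}\bigl(1-\xi+\xi e^y\one[E_v>y]\bigr),\qquad0<\xi<1.$$
Each is a nonnegative martingale in $y$ with mean one, so
$\Pr[\sup_yW_\xi(y)\ge e^a]\le e^{-a}$.

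Suppose that $M(y)>\mu$, and put $b=e^y-1$ and $\zeta=\mu/(ky)$. Then
$R(y)/k>q:=(1+\zeta b)/(1+b)$, and in particular $\zeta<1$. For
$\xi=\alpha\zeta$ with $0<\alpha\le1$,
\begin{align*}
\log W_\xi(y)&\ge k\bigl(q\log(1+\xi b)+(1-q)\log(1-\xi)\bigr)
=k\int_0^\xi\frac{b(\zeta-x)}{(1+xb)(1-x)}\,dx\\
&\ge k\zeta^2b\int_0^\alpha\frac{1-x}{1+x\zeta b}\,dx
\ \ge\ k\zeta^2b\,\frac{1-(1-\alpha)^2}{2(1+\zeta b/3)}.
\end{align*}
The last step is Jensen's inequality, since the mean of $x$ under the weight
$1-x$ on $[0,\alpha]$ is at most $1/3$. Substituting for $\zeta$ and $b$ gives
\begin{equation}\label{bet}
\log W_\xi(y)\ge\frac{(1-(1-\alpha)^2)L}{D(y)},\qquad
D(y)=\frac{kI(y)+\mu y/3}{\gamma k+2\mu/3}.
\end{equation}

Let $r=\log(y/y_*)$. We claim that $1/D(y)\ge1+cr^2$ for $y\le Y$. The maximum
of $I$ is nondegenerate, and $I$ decays at least exponentially in $|r|$. So
there is an absolute $c_1>0$ such that $I(y)/\gamma\le1/(1+c_1r^2)$ for all
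$y$, and also $y/2\le1/(1+c_1r^2)$ for $y\le1.8$. Since $D(y)$ is a convex
combination of $I(y)/\gamma$ and $y/2$, the claim holds for $y\le1.8$. For
$1.8<y\le Y$ we have $0.1\le r\le\log Y$, and then, $Y$ being large,
$$D(y)\le\frac1{1+c_1r^2}+\frac1Y\le\frac1{1+c_1r^2/2}.$$

Now let $y_i=y_*e^{i/\sqrt L}$ and $\xi_i=\mu/(ky_i)$ for $i\in\mathbb Z$. If
$M(y)>\mu$ for some $y\le Y$, choose $i$ with $y_{i-1}<y\le y_i$. Then
$\xi_i<1$, and (\ref{bet}) applies with $\alpha=y/y_i\ge1-1/\sqrt L$. Moreover
$|r|\ge(|i|-1)_+/\sqrt L$. Therefore
$$\log W_{\xi_i}(y)\ge L-1+c(|i|-1)_+^2.$$
A union bound over those $i$ with $\xi_i<1$ shows that this has probability at
most $Ce^{-L}$.
\end{proof}

\subsection{Comparison of the error probabilities}

The two lemmas give first a bound that takes the overhead into account.

\begin{theorem}\label{thm:rho}
There are absolute constants $\delta>0$ and $k_0$ with the following property.
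Let $n\ge k\ge k_0$ and $1\le h\le k$, and suppose that
$\ell=-\log P_p^h(n)$ is at most $\delta k$. Then
$$P_f^h(n)\ \ge\ c\,P_p^h(n)^{\theta_{n/k}}\exp(-C\ell^{3/2}/\sqrt k).$$
\end{theorem}

\begin{proof}
Let $L=\ell+\log(2C_0)$ and $w=\sqrt{2L/k}$. We can make $w$ as small as we wish
by the choice of $\delta$ and $k_0$. Let $\mu>0$ solve
$\mu^2=2L(\gamma k+2\mu/3)$, so that $\mu/k=\sqrt\gamma\,w+O(w^2)$. Lemma
\ref{lem:max} gives $\Pr[M^*>\mu]\le e^{-\ell}/2$. By Lemma \ref{lem:cond} with
$m=n$,
\begin{equation}\label{J}
P_f^h(n)\ge e^{-\ell-J}/14,\qquad J=V\omega(\mu/V).
\end{equation}
Using $V\ge k/\theta$ and $1/\gamma+\theta=\theta/\gamma$, we find
\begin{align*}
J&\le\frac{\gamma kL}V\Bigl(1+\frac{2\mu}{3\gamma k}\Bigr)
\Bigl(1+\frac{2\theta\mu}{3k}+O(w^2)\Bigr)
=\frac{\gamma kL}V\Bigl(1+\frac{2\theta w}{3\sqrt\gamma}+O(w^2)\Bigr).
\end{align*}
Since $2/(3\sqrt\gamma)<0.83$, for small $w$ this gives
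\begin{equation}\label{J2}
J\le\frac{\gamma kL}V\,(1+0.85\,\theta w).
\end{equation}
The theorem follows because $\gamma k/V=\theta_{n/k}-1$.
\end{proof}

Theorem \ref{thm:sharp} shows that for $h=k$ this exponent is optimal at every
overhead. When $h=k$ and $n/k$ is bounded, (\ref{stop}) gives
$\ell\le n/H_k=o(k)$. The hypothesis on $\ell$ then holds for large $k$, and
the last factor is $P_p(n)^{o(1)}$.

For complete recovery we can remove this factor, and all the restrictions, if
we use the exponent $\theta$. The reason is that a small error probability in
the Poisson model forces some overhead, and this overhead is enough to pay for
the correction in (\ref{J2}).

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that for every $k\ge2$, every integer
$n\ge1$ and every degree distribution,
$$c\,P_p(n)^\theta\le P_f(n)\le2P_p(n).$$
\end{theorem}

\begin{proof}
The upper bound is (\ref{easy}). If $n<k$ then $P_f(n)=1$, so assume $n\ge k$.
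Put $\ell=-\log P_p(n)$. Take $\delta$ and $k_0$ from Theorem \ref{thm:rho},
increasing $k_0$ where needed. There are three cases.

\emph{Case 1: $k<k_0$ or $\ell\ge k$.} In (\ref{stop}) we have $p\le2/3$, so
$-\log(1-p)\le1.65p$. Hence $P_f(n)\ge(2^{-k}P_p(n))^{1.65}$. This is enough
when $k<k_0$. It is also enough when $\ell\ge k$, because
$1.65(1+\log2)<2.8<\theta$.

\emph{Case 2: $k\ge k_0$ and $\delta k<\ell<k$.} By (\ref{stop}),
$n\ge\ell H_k\ge\delta kH_k$. Take $\mu=6k$. Since $M^*\le E_1+\cdots+E_k$, we
have $\Pr[M^*>\mu]\le2^ke^{-3k}\le e^{-\ell}/2$. For $k_0$ large, $\mu\le V/2$
and
$$V\omega(\mu/V)\le\frac{\mu^2}V\le\frac{36\,\theta k}{\delta H_k}
\le\delta k\le\ell.$$
Lemma \ref{lem:cond} gives $P_f(n)\ge P_p(n)^2/14$.

\emph{Case 3: $k\ge k_0$ and $\ell\le\delta k$.} The Poisson decoder fails
whenever the number $N$ of symbols is less than $k$. For $1\le i\le n$,
Stirling's formula gives
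$$\Pr[N=i]\ge\frac1{e\sqrt i}\exp\Bigl(-\frac{(n-i)^2}{2i}\Bigr).$$
Summing over $k-2\sqrt k\le i\le k-1$, we obtain
$$\ell\le1+\frac{(n-k+2\sqrt k)^2}{2(k-2\sqrt k)}.$$
In the notation of the previous proof, this implies
$(n-k)/k\ge0.9w-C/\sqrt k$. Now (\ref{J2}) can be written as
$$J\le(\theta-1)L\ \frac{1+0.85\,\theta w}{1+\theta(n-k)/k}.$$
Since $w\sqrt k=\sqrt{2L}$, the fraction is at most one as soon as $L$ exceeds
an absolute constant. For smaller $L$, the quantity $J$ is itself bounded. In
both situations $J\le(\theta-1)\ell+C$, and (\ref{J}) finishes the proof.
\end{proof}

Together with Theorem \ref{thm:sharp} at $\rho=1$, this shows that for every
$\epsilon\le1/2$ there are codes with $P_p$ within a constant factor of
$\epsilon$ and $P_f$ within a constant factor of $\epsilon^\theta$.

\subsection{Implications for the width of the waterfall}

For a given code let $n(\epsilon)=\min\{n:P_f(n)\le\epsilon\}$. Let
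$w_k(\epsilon)$ be the minimum of $n(\epsilon)-n(1/2)$ over all degree
distributions with $\Omega_1>0$. There is no constraint on the overhead.

\begin{theorem}\label{thm:width}
For every fixed $0<\epsilon<1/2$ and all sufficiently large $k$,
$$\Bigl|\,w_k(\epsilon)-\sqrt{\frac{2k\log(1/\epsilon)}{\theta-1}}\,\Bigr|
\le C\sqrt k,$$
where $C$ is an absolute constant and $\sqrt{2/(\theta-1)}=1.0432\ldots$.
\end{theorem}

\begin{proof}
For the lower bound take any code, and let $m=n(1/2)-1$, $n=n(\epsilon)\ge k$
and $\Delta=n-m$. We may assume $\Delta\le k^{0.6}$. By (\ref{easy}),
$P_p(m)\ge1/4$. By Lemma \ref{lem:max}, we can take $\mu=C\sqrt k$ with
$\Pr[M^*>\mu]\le1/8$. Lemma \ref{lem:cond} now gives, uniformly in the code,
$$\log\frac1{56\epsilon}
\le\frac{(\mu+\Delta)^2}{2V}-\frac{\Delta^2}{2n}+o(1)
\le\frac{(\theta-1)(\Delta+2\mu)^2}{2k}+o(1).$$
Here we used $1/V-1/n\le(\theta-1)/k$ and $1/V\le\theta/k\le2(\theta-1)/k$.
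Solving for $\Delta$ proves the lower bound.

For the upper bound apply Lemma \ref{lem:real} with $\rho=1$, a single point
$t_1$ with $y(t_1)=y_*$, and $g_1=0$. By (\ref{var}), $X^0(t_1)$ has variance
$y_*^2/(\theta-1)$, so $\pi(\lambda)=\bar\Phi(\lambda\sqrt{\theta-1})$. Take
$\lambda_0=\sqrt{2\log(1/\epsilon)/(\theta-1)}$ and $\eta=\epsilon/4$. Then
$\pi(\lambda_0)\le\epsilon/2$, so $n(\epsilon)\le n_k+\lambda_0\sqrt k$ for
large $k$. Also $\pi(-1)>1/2$, so $n(1/2)\ge n_k-\sqrt k-1$.
\end{proof}

\section{Discussion}

The constant in Lemma \ref{lem:cond} is small, but the value of $c$ that our
proof gives in Theorem \ref{thm:main} is very poor. It would be useful to know
the best one, since it would turn the output of the algorithm of \cite{ms} into
a numerical two-sided guarantee for the fixed model.

Our results are for LT codes only. We used the symmetry among the input symbols
to describe a stopped decoder by a single threshold. In a general fountain code
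each symbol has its own threshold, which depends on the decoded set, and Lemma
\ref{lem:max} no longer applies. We do not know whether $P_f\ge cP_p^{\,C}$
holds for all fountain codes under belief propagation, or whether some fountain
code has a waterfall of width $o(\sqrt k)$.

\end{document}
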